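\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\n}{\nabla}
\newcommand{\ol}{\overline}
\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Divergence and exact rates for inertial gradient algorithms with vanishing damping in smooth nonconvex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study a Nesterov type algorithm for a nonconvex function with $L$-Lipschitz gradient, with inertial coefficients $\beta_n=n^q/(n^q+\alpha)$ and step sizes $s_n=s/(n+1)^p$, where $\alpha>1$, $0<q\le1$, $p\ge q$ and $s\le 1/L$. These parameters satisfy L\'aszl\'o's condition $s_n<2(1-\beta_n)/L$ at every step. We show that the Kurdyka-{\L}ojasiewicz property forces bounded iterates to converge to a critical point if and only if $2q\le p\le1+q$. For $p<2q$ we find the exact {\L}ojasiewicz exponent at which convergence is lost and, when $q<1$ and the exponent exceeds $\frac12$, the exact worst-case rates. The same construction shows that for every $\alpha>0$ the equation $\ddot x+\frac\alpha t\dot x+\n g(x)=0$ has a bounded nonconvergent solution, starting from rest, for some coercive function $g$ with Lipschitz gradient that satisfies the global Polyak-{\L}ojasiewicz inequality. Three variables suffice if $\alpha>1$. In sufficiently high dimension the function values can decay more slowly than any prescribed power of $t$.

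\section{Introduction}

Consider the problem
\begin{equation}\label{P}
(P)\quad\inf_{x\in\R^m}g(x),
\end{equation}
where $g:\R^m\to\R$ is differentiable, possibly nonconvex, and has an $L$-Lipschitz gradient. Given $x_0=y_0\in\R^m$, we are interested in the sequences defined by
\begin{equation}\label{alg}
\left\{\begin{array}{l}
x_{n+1}=y_n-s_n\n g(y_n),\\[1ex]
y_n=x_n+\beta_n(x_n-x_{n-1}).
\end{array}\right.
\end{equation}

This scheme goes back to Nesterov \cite{N}. L\'aszl\'o \cite{L} studied it for $\beta_n=\frac{\beta n}{n+\alpha}$, with $0<\beta<1$ and a constant step size $s<\frac{2(1-\beta)}L$. For $g$ bounded from below, he proved that bounded iterates converge to a critical point if $H(x,y)=g(x)+\frac12\|x-y\|^2$ has the Kurdyka-{\L}ojasiewicz (KL) property. For a {\L}ojasiewicz exponent $\theta\in(\frac12,1)$ he obtained
\begin{equation}\label{oldrates}
g(x_n)-g(\ol x)\le Cn^{-\frac1{2\theta-1}},\qquad\|x_n-\ol x\|\le Cn^{-\frac{1-\theta}{2\theta-1}},
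\end{equation}
and for $\theta=\frac12$ rates of every polynomial order. The case $\beta=1$, which gives Nesterov's coefficients, is left out in \cite{L}.

Two ways of letting $\beta$ tend to $1$ within this step size condition appear in \cite{L}. As $s\to0$, the choice $\beta=1-\gamma\sqrt s$ leads to the equation $\ddot x+(\gamma+\frac\alpha t)\dot x+\n g(x)=0$, whose bounded trajectories converge under the KL hypothesis \cite{BCL}. The choice $\beta=1-\gamma s$ leads to the equation of Su, Boyd and Cand\`es \cite{SBC}, that is, to the case $q=1$ of
\begin{equation}\label{ode}
\ddot x(t)+\frac\alpha{t^q}\dot x(t)+\n g(x(t))=0,\qquad\alpha>0,\quad0<q\le1.
\end{equation}
The convergence of its trajectories for nonconvex $g$ is posed in \cite{L} as an open question.

For $q=1$ and convex $g$ having a minimizer, the answer is now known. The trajectories converge if $\alpha>3$ \cite{ACPR} and if $\alpha=3$ \cite{JR}, while Morteza \cite{M1,M2} gave counterexamples for every $\alpha<3$; see \cite{CEG} for an earlier obstruction when $\alpha\le1$. Without convexity, Haraux and Jendoubi \cite{HJ2} proved that bounded trajectories converge when $q$ is small enough, for potentials that satisfy a uniform {\L}ojasiewicz inequality and whose critical points are global minimizers.

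We determine how much of \cite{L} survives when $\beta_n$ tends to $1$ at a polynomial speed and the step size condition is kept. We take in \eqref{alg}
\begin{equation}\label{par}
\beta_n=\frac{n^q}{n^q+\alpha},\quad s_n=\frac s{(n+1)^p},\qquad\alpha>1,\quad0<q\le1,\quad p\ge q,\quad0<s\le\frac1L.
\end{equation}
Then $Ls_n\le(n+1)^{-q}<\frac2{n^q+1}\le2(1-\beta_n)$ for every $n$. The value $q=1$ corresponds to $\beta=1$, and the two scalings above correspond to $p=2q$ and $p=q$. For $p<2q$ and $\theta\in(\frac12,1)$ put
\begin{equation}\label{crit}
\theta^*=\frac{2-p}{2(1+q-p)},\qquad\sigma_\theta=\frac{(1-q)(1-\theta)}{2\theta-1}-q+\frac p2=\frac{(1+q-p)(\theta^*-\theta)}{2\theta-1}.
\end{equation}
Our results, all of which concern bounded sequences and trajectories, are the following.
\begin{itemize}
\item Under \eqref{par}, the KL property implies convergence to a critical point exactly when $2q\le p\le1+q$. For Nesterov's coefficients this leaves only $p=2$.
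\item If $p<2q$, a {\L}ojasiewicz exponent $\theta\in[\frac12,1)$ guarantees convergence exactly when $\theta<\theta^*$. If moreover $q<1$ and $\theta>\frac12$, the exact worst-case rates are $n^{-\frac{1-q}{2\theta-1}}$ for the values and, when $\theta<\theta^*$, $n^{-\sigma_\theta}$ for the iterates. Both are slower than \eqref{oldrates}.
\item The statements of the previous item hold for \eqref{ode}, with $p=0$ in \eqref{crit}. In particular, for $q=1$ and every $\alpha>0$, a trajectory starting from rest can diverge even though $g$ is coercive and satisfies the global Polyak-{\L}ojasiewicz inequality. Thus, under the KL hypothesis of \cite{L}, the question above has a negative answer. On this class, with unrestricted dimension, no rate $g(x(t))-\min g=O(t^{-\e})$ with a fixed $\e>0$ holds either.
\end{itemize}
Oracle lower bounds under {\L}ojasiewicz inequalities \cite{YFL,MKT} apply also to the gradient method, so they cannot detect this loss with respect to it.

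The classical divergent gradient curves follow a spiral valley of infinite length (see \cite{AMA}), which the KL property forbids. Our trajectory instead skips along the side of a bowl. The radial and tangential components of the gradient along it are asymptotically proportional to $(\cos2\psi,\sin\psi)$, where $\psi$ is a fast phase. This vector has mean zero, so the trajectory hardly descends. It never vanishes, and it agrees with the gradient of the bowl whenever its tangential component is zero. This last fact lets us extend it to a gradient field that is nowhere much smaller than that of the bowl. The general strategy of prescribing an orbit and interpolating the function afterwards is well known, see for instance \cite{BP}.

Section 2 contains the upper bounds, which follow established lines: we combine an energy estimate as in \cite{WCP} with the perturbed energy of \cite{HJ1,HJ2} and the KL arguments of \cite{AB,BST}. Section 3 contains the construction, which is the main contribution. The lower bounds are derived from it in Section 4.

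\section{The convergence of the iterates}

We denote by $c,C$ positive constants that may change from line to line, and we write $u\asymp v$ if $cv\le u\le Cv$.

\begin{definition}
We call $g$ a \emph{KL function} if for every $\ol x$ there are $\e>0$ and a continuous concave function $\varphi:[0,\e)\to[0,+\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\e)$, such that
\begin{equation}\label{KL}
\varphi'(g(x)-g(\ol x))\|\n g(x)\|\ge1
\end{equation}
for all $x$ near $\ol x$ with $0<g(x)-g(\ol x)<\e$. We say that $g$ has \emph{{\L}ojasiewicz exponent} $\theta$ if near each critical point $\ol x$ one has $|g(x)-g(\ol x)|^\theta\le K\|\n g(x)\|$ for some $K>0$.
\end{definition}

If a KL function is constant on a compact set, then one pair $(\e,\varphi)$ serves on a whole neighborhood of that set \cite[Lemma 6]{BST}. If $g$ has {\L}ojasiewicz exponent $\theta$, a finite covering shows that one can take $\varphi(r)=Cr^{1-\theta}$.

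We set $v_n=x_n-x_{n-1}$, $\delta_n=1-\beta_n$ and
\[
\tau_n=\min\Big(\delta_n,\frac{s_n}{\delta_n}\Big),\qquad E_n=g(x_n)+\frac{\|v_n\|^2}{2s_{n-1}},\qquad D_n=\Big(\|\n g(x_n)\|^2+\frac{\delta_n}{s_n\tau_n}\|v_n\|^2\Big)^{1/2}.
\]

\begin{lemma}\label{descent}
Assume \eqref{par} with $p\le1+q$. There is a sequence $(W_n)$ such that, for all large $n$,
\begin{itemize}
\item[(i)] $E_{n+1}\le E_n$ and $W_n-W_{n+1}\ge c\tau_nD_n^2$;
\item[(ii)] $|W_n-E_n|+|W_n-g(x_n)|\le CD_n^2$ and $W_n\ge g(x_n)-C\|\n g(x_n)\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\n g$ is $L$-Lipschitz and $L\le1/s_n$, we have
\begin{align*}
g(x_{n+1})&\le g(y_n)+\la\n g(y_n),x_{n+1}-y_n\ra+\tfrac1{2s_n}\|x_{n+1}-y_n\|^2,\\
g(y_n)&\le g(x_n)+\la\n g(y_n),y_n-x_n\ra+\tfrac L2\|y_n-x_n\|^2.
\end{align*}
Adding these and using $s_n\n g(y_n)=\beta_nv_n-v_{n+1}$, we get
\[
E_n-E_{n+1}\ge\Big[\frac{s_n}{s_{n-1}}-\beta_n^2(1+Ls_n)\Big]\frac{\|v_n\|^2}{2s_n}.
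\]
The bracket equals $2\delta_n-\frac pn-Ls_n+o(\delta_n)$. Our assumptions give $\lim n^q(\frac pn+Ls_n)\le2$, while $n^q\delta_n\to\alpha>1$. Hence $E_n-E_{n+1}\ge c\frac{\delta_n}{s_n}\|v_n\|^2$ for large $n$.

Let $\lambda_n=\tau_n/s_n=\min(\delta_n/s_n,1/\delta_n)$ and $I_n=\lambda_n\la\n g(x_n),v_n\ra$. We have $\lambda_{n+1}/\lambda_n=1+O(\delta_n)$. Since $s_n=O(\delta_n)$, we also have $v_{n+1}=v_n-s_n\n g(x_n)+O(\delta_n\|v_n\|)$. Together with $\la\n g(x_{n+1}),v_{n+1}\ra\le\la\n g(x_n),v_{n+1}\ra+L\|v_{n+1}\|^2$, this gives for large $n$
\begin{align*}
I_{n+1}-I_n&\le\lambda_{n+1}\Big(-s_n(1-Cs_n)\|\n g(x_n)\|^2+C\delta_n\|\n g(x_n)\|\|v_n\|+C\|v_n\|^2\Big)\\
&\le-\frac{\tau_n}2\|\n g(x_n)\|^2+C\lambda_n\Big(1+\frac{\delta_n^2}{s_n}\Big)\|v_n\|^2.
\end{align*}
As $\lambda_n(1+\delta_n^2/s_n)\le2\delta_n/s_n$, the sequence $W_n=E_n+\e I_n$ satisfies (i) for small $\e>0$. Statement (ii) follows from $\lambda_n\le s_n^{-1/2}$, $\|v_n\|^2/s_n\le D_n^2$ and Young's inequality.
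\end{proof}

\begin{theorem}\label{upper}
Assume \eqref{par} with $p\le1+q$, and suppose that the sequence $(x_n)$ generated by \eqref{alg} is bounded. Then it has a cluster point $\ol x$ with $\n g(\ol x)=0$ for which the following hold.
\begin{itemize}
\item[(a)] If $p\ge2q$ and $g$ is a KL function, then $\sum\|v_n\|<+\infty$ and $x_n\to\ol x$.
\end{itemize}
Suppose instead that $p<2q$ and that $g$ has {\L}ojasiewicz exponent $\theta\in[\frac12,1)$.
\begin{itemize}
\item[(b)] If $q<1$ and $\theta>\frac12$, then $g(x_n)-g(\ol x)\le Cn^{-\frac{1-q}{2\theta-1}}$.
\item[(c)] If $\theta=\frac12$, then $g(x_n)-g(\ol x)\le Cn^{-\e}$ for some $\e>0$, which may depend on $g$ and on the sequence.
\item[(d)] If $\theta<\theta^*$, then $\sum\|v_n\|<+\infty$ and $x_n\to\ol x$. If also $\theta>\frac12$, then $\|x_n-\ol x\|\le Cn^{-\sigma_\theta}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{descent}, $W_n$ eventually decreases to a finite limit and $\sum\tau_nD_n^2<+\infty$. Since $\tau_n\asymp n^{-\max(q,p-q)}\ge1/n$, there is a subsequence along which $D_n\to0$ and $x_n\to\ol x$. Thus $\n g(\ol x)=0$ and $r_n=W_n-g(\ol x)$ eventually decreases to $0$. If $r_n=0$ for some large $n$, then $D_j=0$ for $j\ge n$ and the sequence is eventually constant. So we assume that $r_n>0$ for all large $n$.

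Let $\mathcal K$ be the closure of $\{x_n:n\in\N\}$, and take a pair $(\e,\varphi)$ for the compact set $\mathcal K\cap\{g=g(\ol x)\}$. By compactness we may decrease $\e$ so that \eqref{KL} holds for all $x\in\mathcal K$ with $0<g(x)-g(\ol x)<\e$. By Lemma \ref{descent}(ii), either $CD_n^2\ge r_n/2$ or $r_n/2<g(x_n)-g(\ol x)<3r_n/2$. In the second case $\varphi'(r_n/2)D_n\ge1$, provided $n$ is large. So, for a suitable $C$, the concave function $\tilde\varphi(r)=2\varphi(r/2)+C\sqrt r$ satisfies $\tilde\varphi'(r_n)D_n\ge1$ in both cases. Consequently
\begin{equation}\label{length}
\tilde\varphi(r_n)-\tilde\varphi(r_{n+1})\ge c\tau_nD_n\ge c\min\Big(1,\frac{\delta_n}{\sqrt{s_n}}\Big)\|v_n\|.
\end{equation}
If $p\ge2q$, the minimum is bounded away from zero, and (a) follows by summation.

Let now $p<2q$, so that $\tau_n\asymp n^{-q}$, and let $g$ have exponent $\theta$. Then $r_n^\theta\le CD_n$, hence $r_n-r_{n+1}\ge cn^{-q}r_n^{2\theta}$. For $\theta=\frac12$ this gives $r_n\le Cn^{-\e}$ for some $\e>0$. For $\theta>\frac12$ it gives $r_{n+1}^{1-2\theta}-r_n^{1-2\theta}\ge cn^{-q}$, and therefore $r_n\le Cn^{-\frac{1-q}{2\theta-1}}$ if $q<1$.

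To pass to the function values, put $n'=\lceil n/2\rceil$. Since $\sum_{j=n'}^n\tau_j\ge c$, there is $j\in[n',n]$ with $D_j^2\le Cr_{n'}$. Hence
\[
g(x_n)-g(\ol x)\le E_j-g(\ol x)\le r_j+CD_j^2\le Cr_{n'},
\]
which proves (b) and (c).

In (d) we necessarily have $q<1$, and we may assume $\theta>\frac12$, because the exponent can always be increased. By \eqref{length},
\[
\sum_{j=n}^{2n}\|v_j\|\le Cn^{q-\frac p2}r_n^{1-\theta}\le Cn^{-\sigma_\theta}.
\]
As $\sigma_\theta>0$, summation over dyadic blocks completes the proof.
\end{proof}

\begin{remark}\label{cont}
Statements (b)--(d) also hold for bounded solutions of \eqref{ode}, for any $\alpha>0$, with $p=0$ in \eqref{crit}. Thus $\theta^*=\frac1{1+q}$. This is a result of the kind proved in \cite{HJ2}. To verify it, put
\[
\tau=\alpha t^{-q},\quad E=g(x)+\tfrac12\|\dot x\|^2,\quad D^2=\|\n g(x)\|^2+\|\dot x\|^2,\quad I=\tau\la\n g(x),\dot x\ra.
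\]
Then $\dot E=-\tau\|\dot x\|^2$ and, almost everywhere,
\[
\dot I\le\tau\big(L\|\dot x\|^2-\|\n g(x)\|^2\big)+(|\dot\tau|+\tau^2)\|\n g(x)\|\|\dot x\|.
\]
For small $\e$ and large $t$, the function $W=E+\e I$ therefore satisfies $\dot W\le-c\tau D^2$ and the bounds of Lemma \ref{descent}(ii). The proof of Theorem \ref{upper} now applies with integrals in place of sums, and \eqref{length} becomes $-\frac d{dt}\tilde\varphi(r)\ge ct^{-q}\|\dot x\|$.
\end{remark}

\begin{remark}\label{stall}
If $p>1+q$, the iterates may stop short of a critical point. Take the coercive analytic function $g(x)=L\sqrt{1+x^2}$ on $\R$. Then $|v_n|\le u_n$, where $u_0=0$ and $u_{n+1}=\beta_nu_n+Ls_n$. Since $\lim(n^q-(n+1)^q\beta_n)\ge\alpha-1>0$, for large $n$ we have
\[
(n+1)^qu_{n+1}\le n^qu_n-cu_n+(n+1)^{q-p}.
\]
Hence $\sum u_n<+\infty$, and for $x_0>\sum u_n$ the limit of $(x_n)$ is not critical.
\end{remark}

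\section{The construction of the objective function}

Our examples belong to the following class.

\begin{definition}
For $\theta\in[\frac12,1)$ and $L>0$, let $\F_{\theta,L}(\R^m)$ be the set of coercive functions $g$ with $L$-Lipschitz gradient and $\min g=0$ such that, for some $c>0$,
\begin{equation}\label{global}
\|\n g(x)\|\ge c\min\big(g(x)^\theta,g(x)^{1/2}\big)\quad\text{for all }x\in\R^m.
\end{equation}
\end{definition}

For $\theta=\frac12$ this is the global Polyak-{\L}ojasiewicz inequality. If nonnegative functions $g_1,g_2$ satisfy \eqref{global}, then so does $g_1(x)+g_2(z)$, as one sees by considering the larger summand. In particular, for $g\in\F_{\theta,L}$ both $g$ and its regularization $H$ are KL functions with {\L}ojasiewicz exponent $\theta$, as required in \cite{L}.

We treat two cases together:
\begin{itemize}
\item[(D)] the algorithm \eqref{alg}, \eqref{par}, with $q\le p<2q$;
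\item[(C)] the equation \eqref{ode}, for which we set $p=0$.
\end{itemize}
The trajectory will have speed about $t^{-k}$ and will oscillate with frequency $t^{-\nu}$, where
\begin{equation}\label{knu}
\frac p2\le\nu<q,\qquad k>1+\nu-q,\qquad\text{and }k<\alpha\text{ if }q=1.
\end{equation}
Note that $k>\nu$. We put
\begin{equation}\label{ab}
a=2k+q-p-1,\qquad b=k+q-\nu-1,\qquad\mu=\frac ab,\qquad\theta=1-\frac1\mu.
\end{equation}
Then $b>0$ and $a-2b=1-q+2\nu-p\ge0$, so $\mu\ge2$ and $\theta\in[\frac12,1)$. Let $c_0=\alpha/a$ if $q<1$, and $c_0=(\alpha-k)/a$ if $q=1$.

For $k\ge1$ the trajectory will follow a circle. For $k<1$ it needs a longer track, which does not return too close to itself.

\begin{lemma}\label{track}
For $d\ge2$ there are a skew-symmetric operator $J$ on $\R^{2d}$ and a vector $e_1$ with $\|e_1\|=\|Je_1\|=1$ such that, for every $\Delta_0>0$,
\[
\inf_{\Delta\ge\Delta_0}\Delta^{\frac2{d-1}}\|\exp(\Delta J)e_1-e_1\|>0.
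\]
\end{lemma}

\begin{proof}
For an integer $l\ge1$, the set of $(\omega_2,\dots,\omega_d)\in[0,1]^{d-1}$ with $\max_j\dist(l\omega_j,\mathbb Z)<\frac14l^{-2/(d-1)}$ has measure $2^{1-d}l^{-2}$. These measures add up to less than $1$. Choose a point outside all these sets and let $\omega_1=1$. If $y>0$ has nearest integer $l\ge1$, then
\[
\max_{1\le j\le d}\dist(y\omega_j,\mathbb Z)\ge\tfrac18l^{-2/(d-1)}.
\]
Indeed, either $|y-l|$ is at least the right-hand side and we use $j=1$, or it is smaller and we use the choice of $\omega$. If $0<y\le\frac12$, the maximum is at least $y$. On $\mathbb C^d=\R^{2d}$ we now take $e_1=d^{-1/2}(1,\dots,1)$ and a suitable positive multiple $J$ of $\operatorname{diag}(i\omega_1,\dots,i\omega_d)$.
\end{proof}

If $k\ge1$, let $d=1$, let $J$ be the rotation of $\R^2$ by a right angle, and let $e_1$ be a unit vector. If $k<1$, fix $d\ge2$ with $\frac{2(1-k)}{d-1}<b$ and take $J,e_1$ from Lemma \ref{track}. In both cases $e_2=Je_1$ is a unit vector orthogonal to $e_1$, and $S_\xi=\exp(\xi J)$ is an orthogonal operator.

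Let $\eta>0$ be a small parameter. We define
\[
\psi=\frac{t^{1-\nu}}{1-\nu},\quad\ell=t^{\nu-k},\quad R=\frac{\mu c_0}\eta\,t^{-b},\quad\Gamma=\eta t^{p-k-\nu},\quad P(r)=c_0\Big(\frac{\eta r}{\mu c_0}\Big)^\mu.
\]
Here $P$ is the profile of the bowl, $R$ is the distance of the trajectory from its bottom, and $\ell$ is the length scale of one oscillation. These quantities satisfy
\begin{equation}\label{scales}
P(R)=c_0t^{-a},\qquad P'(R)=\Gamma,\qquad\Gamma R=\mu c_0t^{-a},\qquad\frac\ell R=\frac{\eta\,t^{q-1}}{\mu c_0}.
\end{equation}
The trajectory is
\begin{equation}\label{X}
X(t)=(1+\rho)S_{\xi_0}e_1,\qquad\xi_0=\int_1^ty^{-k}dy+\eta\ell\sin\psi,\qquad\rho=R+\frac\eta4\ell\cos2\psi.
\end{equation}
We shall prescribe the gradient $G(t)$ at the point $Y(t)$, where
\begin{align*}
&Y(t)=X(t)+\frac{t^q}{t^q+\alpha}\big(X(t)-X(t-1)\big),&&G(t)=(t+1)^p\big(Y(t)-X(t+1)\big)&&\text{in case (D)},\\
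&Y(t)=X(t),&&G(t)=-X''(t)-\alpha t^{-q}X'(t)&&\text{in case (C)}.
\end{align*}
If $\n g(Y)=G$, then $X(n)$ obeys the recursion \eqref{alg} with $s=1$ in case (D), and $X$ solves \eqref{ode} in case (C).

We need a notation that keeps track of derivatives. Let $\Omega$ be a positive multiple of a power of $t$, where the multiple may depend on $\eta$. We write $u=\OO(\Omega)$ if, for every $j\ge0$, the quantity
\[
\limsup_{t\to+\infty}\ t^{j\nu}\|u^{(j)}(t)\|/\Omega(t)
\]
has a bound independent of $\eta$. We write $u=\oo(\Omega)$ if all these quantities vanish. For example, $\sin\psi=\OO(1)$, $R=\oo(1)$, and every $\oo(1)$ term is $\OO(\eta)$. By the Leibniz and chain rules, such relations can be multiplied, shifted in $t$ by bounded amounts and, for bounded quantities, inserted into smooth functions. They can also be differentiated, which multiplies $\Omega$ by $t^{-\nu}$. A plain $O$ refers to size only. In the estimates of the next two proofs, constants are independent of $\eta$ unless we say otherwise, but the time from which an estimate holds may depend on $\eta$.

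\begin{lemma}\label{curve}
In both cases the following hold.
\begin{itemize}
\item[(i)] $Y=X+\oo(\ell)$ and $Y'=t^{-k}S_{\xi_0}(e_2+\OO(\eta))$.
\item[(ii)] $G=\Gamma S_{\xi_0}\big(\cos2\psi\,e_1+\sin\psi\,e_2+\oo(1)\big)$.
\item[(iii)] The improper integral $F(t)=-\int_t^{+\infty}\la G,Y'\ra$ converges, and $F(t)=t^{-a}(c_0+O(\eta))$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\nu<q\le1$, both $R'$ and $\ell'$ are $\oo(t^{-k})$. Hence $\xi_0'=t^{-k}(1+\OO(\eta))$, $\rho'=\OO(\eta t^{-k})$ and
\[
\xi_0''=-\eta t^{-k-\nu}(\sin\psi+\oo(1)),\qquad\rho''=-\eta t^{-k-\nu}(\cos2\psi+\oo(1)).
\]
As $k>\nu$, we have $S_{\xi_0}=\OO(1)$, and the products $\xi_0'^2$ and $\rho'\xi_0'$ are $\oo(t^{-k-\nu})$. Differentiating \eqref{X} and using $\rho=\oo(1)$, we obtain
\begin{equation}\label{Xder}
X'=t^{-k}S_{\xi_0}(e_2+\OO(\eta)),\qquad X''=-\eta t^{-k-\nu}S_{\xi_0}\big(\cos2\psi\,e_1+\sin\psi\,e_2+\oo(1)\big).
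\end{equation}

In case (D) we have $2\nu\ge q>0$. Taylor's formula with integral remainder gives
\[
X(t)-X(t-1)=X'+\OO(\eta t^{-k-\nu}),\qquad X(t+1)-2X(t)+X(t-1)=X''+\OO(\eta t^{-k-3\nu}).
\]
It follows that $Y-X=\OO(t^{-k})=\oo(\ell)$, that $Y'-X'=\OO(\eta t^{-k-\nu})$, and, as $3\nu>q$, that
\begin{equation}\label{Gexp}
-(t+1)^{-p}G=X''+\alpha t^{-q}X'+\oo(t^{-k-q}).
\end{equation}
In case (C), $Y=X$ and \eqref{Gexp} holds without remainder. Since $q>\nu$, (i) and (ii) follow from \eqref{Xder}.

For (iii), note that $\|X'\|^2=t^{-2k}(1+O(\eta))$. The product $\la X'',Y'-X'\ra$ vanishes in case (C). In case (D) it is $O(\eta^2t^{-2k-2\nu})$, hence $O(\eta t^{-2k-q})$. Thus \eqref{Gexp} yields
\[
-\la G,Y'\ra=\tfrac12(t+1)^p\big(\|X'\|^2\big)'+\alpha t^{-a-1}(1+O(\eta)).
\]
We have $a>0$ and $2k>p$, so an integration by parts gives
\[
F=-\Big(\frac12+\frac p{2(2k-p)}+O(\eta)\Big)t^{p-2k}+\Big(\frac\alpha a+O(\eta)\Big)t^{-a}.
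\]
If $q<1$, the first term is $o(t^{-a})$. If $q=1$, then $a=2k-p$ and the first term is $-(\frac ka+O(\eta))t^{-a}$.
\end{proof}

We can now state the central result of the paper.

\begin{theorem}\label{main}
Assume \eqref{knu} in case (D) or (C), let $\mu,\theta$ be given by \eqref{ab}, and let $L_0>0$. For every sufficiently small $\eta$ there is $g\in\F_{\theta,L_0}(\R^{2d})$ such that
\begin{itemize}
\item[(i)] $\n g(Y(t))=G(t)$ for all large $t$;
\item[(ii)] $g(x)=0$ for $\|x\|\le1$, $g(x)\asymp(\|x\|-1)^\mu$ for $1\le\|x\|\le2$, and $g(x)\asymp\|x\|^2$ for $\|x\|\ge2$.
\end{itemize}
The constants in (ii) and in \eqref{global} may depend on $\eta$.
\end{theorem}

\begin{proof}
We first fix a small $\eta$ and then a large $T$.

\medskip\noindent\textbf{Step I. The bowl.} Fix a convex function on $[0,+\infty)$ which is smooth on $(0,+\infty)$, equals $r^\mu$ on $[0,1]$, and has constant positive second derivative on $[2,+\infty)$. Let $\hat P$ be its multiple that agrees with $P$ on $[0,1]$, and put $g_0(x)=\hat P(\max(\|x\|-1,0))$. Since $\mu\ge2$, the gradient of $g_0$ is $C\eta^\mu$-Lipschitz. Moreover, $g_0$ satisfies (ii) and \eqref{global}. We shall modify $g_0$ in a tube around $Y$.

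\medskip\noindent\textbf{Step II. The tube.} Let $V=e_2^\perp$ and $\Phi(\xi,u)=S_\xi(e_1+u)$ for $(\xi,u)\in\R\times V$. The differential of $\Phi$ at the origin is an isometry, so $\Phi$ is a diffeomorphism on a neighborhood of a box $\{|\xi|\le\Delta_0,\ \|u\|\le\Delta_0\}$. Since $\Phi(\xi+\Delta,u)=S_\Delta\Phi(\xi,u)$, the derivatives of $\Phi$ and of its local inverses are bounded uniformly for $\xi\in\R$ and $\|u\|\le\Delta_0$.

By Lemma \ref{curve}(i), $S_{-\xi_0}Y=\Phi(0,\rho e_1)+\oo(\ell)$. Applying the local inverse, we find $Y(t)=\Phi(\xi(t),U(t))$ with $\xi=\xi_0+\oo(\ell)$ and $U=\rho e_1+\oo(\ell)$. In particular, by \eqref{scales},
\begin{equation}\label{U}
\xi'=t^{-k}(1+\OO(\eta)),\qquad U'=\OO(\eta t^{-k}),\qquad U=R(e_1+\OO(\eta)).
\end{equation}
So we may regard $t$ as a function of $\xi$. Each derivative $\partial_\xi=\frac1{\xi'}\frac d{dt}$ divides the bound in an $\OO$-relation by $\ell$.

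Fix $\e_0\in(0,\frac12)$ with $\frac{1+\e_0}{1-\e_0}\le2^b$, and let
\[
\mathcal T=\{(\xi(t),u)\in\R\times V:\ t>T,\ \|u-R(t)e_1\|<\e_0R(t)\}.
\]
On $\mathcal T$ we have
\begin{equation}\label{height}
(1-\e_0)R\le\|\Phi\|-1\le(1+\e_0)R.
\end{equation}
We claim that $\Phi$ is injective on $\mathcal T$. Suppose that $\Phi(\xi(t),u)=\Phi(\xi(\tilde t),\tilde u)$ with $t\le\tilde t$. By \eqref{height} and the choice of $\e_0$ we have $\tilde t\le2t$. Thus $\Delta=\xi(\tilde t)-\xi(t)$ satisfies
\[
0\le\Delta\le2t^{1-k},\qquad\|S_\Delta e_1-e_1\|\le\|u\|+\|\tilde u\|\le3R(t).
\]
For large $T$ this forces $\Delta<\Delta_0$. Indeed, if $k\ge1$, then $\Delta\le2$ and $\|S_\Delta e_1-e_1\|=2\sin\frac\Delta2$. If $k<1$ and $\Delta\ge\Delta_0$, Lemma \ref{track} would give $3R(t)\ge ct^{-2(1-k)/(d-1)}$, contrary to the choice of $d$. Injectivity on the box now gives $\Delta=0$ and $u=\tilde u$. Hence $\Phi$ maps $\mathcal T$ diffeomorphically onto an open subset of $\{1<\|x\|<2\}$.

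\medskip\noindent\textbf{Step III. The correction.} On $\mathcal T$ the function $g_0\circ\Phi$ equals $Q(u)=P(\|e_1+u\|-1)$, which does not depend on $\xi$. Let $N(t)$ be the orthogonal projection of $S_{-\xi(t)}G(t)$ onto $V$. The defects in value and in transversal gradient along $Y$ are
\[
A=F-Q(U),\qquad B=N-\n Q(U).
\]
Since $\|e_1+U\|-1=\rho+\oo(\ell)=R(1+\OO(\eta))$, \eqref{scales} gives $Q(U)=t^{-a}(c_0+\OO(\eta))$ and $\n Q(U)=\Gamma(e_1+\OO(\eta))$. From Lemma \ref{curve}, \eqref{U} and $F'=\la G,Y'\ra$ we obtain
\begin{equation}\label{AB}
|A|\le C\eta\Gamma R,\qquad\partial_\xi A=\Gamma(\sin\psi+\OO(\eta)),\qquad B=\Gamma(-2\sin^2\psi\,e_1+\OO(\eta)).
\end{equation}

Let $\chi:\R^{2d}\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $\frac12$. Let $\kappa:\R\to[0,1]$ be smooth, with $\kappa=0$ on $(-\infty,2]$ and $\kappa=1$ on $[3,+\infty)$. Put $w=\sqrt\eta\,\ell$ and define on $\mathcal T$
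\[
h_1=\kappa\Big(\frac tT\Big)\chi\Big(\frac{u-Re_1}{\e_0R}\Big)A,\qquad h_2=\kappa\Big(\frac t{2T}\Big)\chi\Big(\frac{u-U}w\Big)\la B,u-U\ra,\qquad h=h_1+h_2.
\]
We set $g=g_0+h\circ\Phi^{-1}$ on $\Phi(\mathcal T)$ and $g=g_0$ elsewhere.

The support of $h_2$ lies in the thin tube $\mathcal T_0=\{t\ge4T,\ \|u-U\|\le w\}$. There $\|u-Re_1\|\le C\eta R$, so $h_1=A$ in a neighborhood of $\mathcal T_0$. For $t>6T$ it follows that $g(Y)=F$ and that the $u$-gradient of $g\circ\Phi$ at $(\xi,U)$ is $N$. The first identity, once differentiated, shows that $\n g(Y)-G$ is orthogonal to $Y'$. The second shows that it is orthogonal to $S_\xi V$. By Lemma \ref{curve}(i), $Y'$ and $S_\xi V$ span $\R^{2d}$. This proves (i).

By \eqref{scales} and \eqref{AB} we have $|h|\le C\eta P(R)$, whereas $Q\asymp P(R)$ by \eqref{height}. Hence $\frac12g_0\le g\le2g_0$ for small $\eta$, which proves (ii).

\medskip\noindent\textbf{Step IV. The Lipschitz constant.} Consider the product of the two cutoffs in $h_1$. Its $u$-gradient is $O(1/R)$. Its $\xi$-derivative is $O(t^{k-1})$, uniformly in $T$, and $t^{k-1}=o(1/R)$ because $\nu<q$. Each further derivative costs at most a factor $C/\ell$. By \eqref{AB}, therefore, $\|D^jh_1\|\le C_j\Gamma\ell^{1-j}$ for $j\ge1$. On $\mathcal T_0$ we have $\|u-U\|\le w\le\ell$, $\partial_\xi^jB=O(\Gamma\ell^{-j})$, $\partial_\xi^jw=O(w\ell^{-j})$ and $\partial_\xi^jU=O(\eta\ell^{1-j})$ for $j\ge1$. Consequently
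\begin{equation}\label{hder}
|\partial_\xi h_2|\le C\Gamma\Big(\frac w\ell+\eta\Big)\le C\sqrt\eta\,\Gamma,\qquad\|D^jh\|\le C_j\Gamma w^{1-j}\quad(j\ge1).
\end{equation}
For each $j$ this holds for large $t$, and we choose $T$ so that it holds on all of $\mathcal T$ for $j\le2$. As $w\le1$, the second estimate passes to $g-g_0$. In particular,
\[
\|\n^2(g-g_0)\|\le C\Gamma/w=C\sqrt\eta\,t^{p-2\nu}\le C\sqrt\eta.
\]

The function $g-g_0$ is smooth outside the closed unit ball. Indeed, by \eqref{height}, the part of its support in $\{\|x\|\ge1+\e\}$ is a compact subset of $\Phi(\mathcal T)$ for each $\e>0$. It vanishes on the ball, and it tends to zero at the unit sphere together with its gradient. So it is $C^1$ on $\R^{2d}$. Integrating the Hessian along the parts of a segment that lie outside the ball, we see that $\n g$ is $C\sqrt\eta$-Lipschitz. For small $\eta$ this constant is at most $L_0$.

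\medskip\noindent\textbf{Step V. The {\L}ojasiewicz inequality.} Let $\partial_1$ denote the derivative with respect to $u$ in the direction $e_1$. On $\mathcal T\setminus\mathcal T_0$, by \eqref{height} and \eqref{AB},
\[
\partial_1(Q+h)\ge c\Gamma-C|A|/R\ge(c-C\eta)\Gamma.
\]
On $\mathcal T_0$, by \eqref{AB} and \eqref{hder},
\[
|\partial_\xi(Q+h)|\ge\big(|\sin\psi|-C\sqrt\eta\big)\Gamma,\qquad\partial_1(Q+h)\ge\big(1-C\eta-C\sin^2\psi\big)\Gamma.
\]
We use the second bound when $C\sin^2\psi\le\frac12$ and the first one otherwise. For small $\eta$ we conclude that $\|\n g\|\ge c\Gamma$ on all of $\Phi(\mathcal T)$. On this set $g\asymp P(R)$, and $\Gamma=P'(R)$ is a multiple of $P(R)^\theta$ by a factor independent of $t$. So \eqref{global} holds on $\Phi(\mathcal T)$. Elsewhere $g=g_0$ and $\n g=\n g_0$.
\end{proof}

Theorem \ref{main} provides the tail of an orbit. One additional variable, which acts as a clock, allows us to reach this tail from rest. A solution of \eqref{ode} \emph{starts from rest} if it belongs to $C^1[0,+\infty)\cap C^2(0,+\infty)$ and $\dot x(0)=0$.

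\begin{lemma}\label{launch}
Assume \eqref{knu}, let $L>0$ and, in case (D), let $0<s\le1/L$. For small $\eta$ there is $\tilde g\in\F_{\theta,L}(\R^{2d+1})$ with the following property.
\begin{itemize}
\item[(D)] Some sequence generated by \eqref{alg}, \eqref{par} for $\tilde g$, with $x_0=y_0$, has for large $n$ the form $(X(n),z_n)$, where $z_n\to0$ and $\tilde g(X(n),z_n)\ge cn^{-a}$.
\item[(C)] Some solution of \eqref{ode} for $\tilde g$ starts from rest and has for large $t$ the form $(X(t),z(t))$, where $z(t)\to0$ and $\tilde g(X(t),z(t))\ge ct^{-a}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $g$ from Theorem \ref{main} and, in case (D), divide it by $s$. We choose $L_0$ so small that the resulting $g$ lies in $\F_{\theta,L/2}$. Note that $g(X(t))\asymp\rho^\mu\asymp t^{-a}$.

Let $0<\lambda\le L/2$. Let $\Lambda:\R\to\R^{2d}$ and $\Xi:\R\to\R$ vanish near $0$ and have Lipschitz derivatives with compact support. For $M>0$ put
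\[
\tilde g(x,z)=g\big(x-\chi(x/M)\Lambda(z/M)\big)+\phi(z),\qquad\phi(z)=\frac\lambda2z^2+\Xi(z/M).
\]
We claim that $\tilde g\in\F_{\theta,L}$ for large $M$. The function $\phi$ is then strongly convex with minimum $\phi(0)=0$, so $g(x)+\phi(z)$ satisfies \eqref{global}. The function $\tilde g$ is the composition of this sum with a map $\Psi$ at bounded distance from the identity, and $\|D\Psi-\mathrm{Id}\|=O(1/M)$. Hence $\tilde g$ is coercive and satisfies \eqref{global}, and its minimum is $\tilde g(0,0)=0$. Further, $D\Psi$ is $O(M^{-2})$-Lipschitz, the last component of $\Psi$ is linear, and $\|\n g\|=O(M)$ wherever $\Psi$ is not the identity. So $\n\tilde g$ has Lipschitz constant $\frac L2+O(1/M)$, and the claim follows. It remains to choose $\lambda$, $\Lambda$ and $\Xi$, independently of $M$.

\medskip\noindent\textbf{Case (D).} The points $x_n=X(n)$ satisfy the recursion for $g$ when $n$ is large. We continue them backwards. Given $x_{n+1}$ and $x_n$ with $n\ge1$, we solve $y_n-s_n\n g(y_n)=x_{n+1}$ by the contraction principle and set $x_{n-1}=x_n-(y_n-x_n)/\beta_n$. The recursion now holds for all $n\ge1$. Since $g$ grows quadratically, $\n g$ is onto, so there is $u$ with $\n g(u)=(x_0-x_1)/s_0$.

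Apply the algorithm to $\frac\lambda2\zeta^2$ with $\zeta_0=1$, and denote the iterates by $\zeta_n$ and the extrapolated points by $\hat\zeta_n$. They are bounded by Lemma \ref{descent}(i), and they tend to $0$ by Theorem \ref{upper}(c). For $n\ge1$, $\hat\zeta_n$ is a polynomial of degree $n$ in $\lambda$. Avoiding countably many values of $\lambda$, we have $\hat\zeta_n\ne1$ for all $n\ge1$, so these points stay outside some neighborhood of $1$ contained in $(\frac12,2)$. Choose a smooth $\Lambda$, supported in that neighborhood and equal to $x_0-u$ near $1$, and let $\Xi=0$. For large $M$, the sequence $(x_n,M\zeta_n)$ satisfies the recursion for $\tilde g$ for all $n\ge0$.

\medskip\noindent\textbf{Case (C).} Continue the tail of $X$ backwards to a solution $\hat X$ of \eqref{ode} on $(0,+\infty)$. Let $\pi(t)=\exp\int_1^t\alpha y^{-q}dy$, and let $\zeta$ solve the Volterra equation
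\[
\zeta(0)=1,\qquad\dot\zeta(t)=-\lambda\int_0^t\frac{\pi(y)}{\pi(t)}\zeta(y)\,dy.
\]
This is the solution from rest for the potential $\frac\lambda2\zeta^2$. Its energy is nonincreasing, and $\zeta(t)\to0$ by Remark \ref{cont}. We have $\dot\zeta<0$ on some interval $(0,t_3]$, and the energy lost there gives $\sup_{t\ge t_3}\zeta(t)<1$. We can therefore fix $0<t_1<t_2<t_3$ with $\zeta(t_2)>0$ and $\zeta(t)<\zeta(t_2)$ for all $t>t_2$.

Let $\kappa_1,\kappa_2\ge0$ be smooth functions with disjoint supports, both vanishing on $[0,t_1]$, with $\kappa_1\not\equiv0$ and $\kappa_2=1$ on $[t_2,+\infty)$. For $v\in\R^{2d}$ put $u(t)=\kappa_1(t)v+\kappa_2(t)\hat X(t)$, and define $x$ by
\[
\ddot x+\alpha t^{-q}\dot x+\n g(u(t))=0,\qquad x=\hat X\text{ on }[t_2,+\infty).
\]
On $(0,t_1]$ the vector $\pi\dot x$ is constant and equals $v_0+\int\pi\n g(\kappa_1v)\,dt$, with $v_0$ independent of $v$. This is the gradient of the coercive function
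\[
v\mapsto\la v_0,v\ra+\int_{\{\kappa_1>0\}}\frac\pi{\kappa_1}\,g(\kappa_1v)\,dt.
\]
We take for $v$ a minimizer, so that $x$ is constant on $[0,t_1]$. For $t\in[t_1,t_2]$ define
\[
\Lambda(\zeta(t))=x(t)-u(t),\qquad\Xi'(\zeta(t))=\la\n g(u(t)),\Lambda'(\zeta(t))\ra,
\]
and let $\Lambda,\Xi$ vanish to the left of $\zeta(t_2)$ and be constant to the right of $\zeta(t_1)$. Then $\Lambda$ is $C^2$ and $\Xi'$ is Lipschitz. For large $M$, the gradient of $\tilde g$ at $(x(t),M\zeta(t))$ equals $(\n g(u(t)),\lambda M\zeta(t))$ for every $t$. So this curve is the required solution.
\end{proof}

\section{Divergence and lower bounds for the rates}

We first show that the threshold and the rates in Theorem \ref{upper}(b)--(d) cannot be improved, however small $s$ is.

\begin{theorem}\label{lower}
Let $L>0$, assume \eqref{par} with $p<2q$, and let $\theta^*,\sigma_\theta$ be given by \eqref{crit}. In each of the following statements, $(x_n)$ is a bounded sequence generated by \eqref{alg} from a suitable point $x_0=y_0$.
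\begin{itemize}
\item[(a)] There is $g\in\F_{\theta^*,L}(\R^3)$ for which the set of cluster points of $(x_n)$ is a circle.
\item[(b)] If $q<1$ and $\theta\in(\frac12,1)$, there are $m$ and $g\in\F_{\theta,L}(\R^m)$ for which $g(x_n)\asymp n^{-\frac{1-q}{2\theta-1}}$ for large $n$. If $\theta<\theta^*$, one can take $m=3$, and the limit $\ol x$ satisfies $\|x_n-\ol x\|\asymp n^{-\sigma_\theta}$ for large $n$.
\item[(c)] If $q=1$ and $\e>0$, there are $m$ and $g\in\F_{1/2,L}(\R^m)$ for which $(x_n)$ diverges and $g(x_n)\ge n^{-\e}$ for large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma \ref{launch} with $\nu=p/2$ and three choices of $k$.

For (a) take $k=1$, which is allowed since $\nu<q$ and $\alpha>1$. Then $d=1$, $a=1+q-p$ and $b=q-\frac p2$, so $\theta=\theta^*$. In \eqref{X} we have $\rho(n)\to0$, $\xi_0(n)\to+\infty$ and $\xi_0(n+1)-\xi_0(n)\to0$. Hence the cluster points of $(X(n),z_n)$ form the unit circle of the plane $z=0$.

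For (b) choose $k$ so that $a=\frac{1-q}{2\theta-1}$, namely $k=1+\sigma_\theta$. Then $b=\frac12(a-1+q)=(1-\theta)a>0$. So \eqref{knu} holds and \eqref{ab} returns the given $\theta$. Lemma \ref{launch} gives the lower bound for $g(x_n)$. If $\theta<\theta^*$, then $k>1$ and $d=1$. The angle $\xi_0(t)$ then has a finite limit, from which it differs by $(1+o(1))t^{1-k}/(k-1)$. Hence $\|x_n-\ol x\|\ge cn^{-\sigma_\theta}$. The matching upper bounds are in Theorem \ref{upper}.

For (c) take $k\in(\frac p2,1)$ with $a=2k-p<\e$. Then $b=a/2$, so $\theta=\frac12$. The first complex coordinate of $X(n)$ clusters on a whole circle, as in (a).
\end{proof}

\begin{corollary}
Assume \eqref{par}. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $m$ and every KL function $g:\R^m\to\R$ with $L$-Lipschitz gradient, every bounded sequence generated by \eqref{alg} converges to a critical point of $g$.
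\item[(ii)] $2q\le p\le1+q$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine Theorem \ref{upper}(a), Theorem \ref{lower}(a) and Remark \ref{stall}.
\end{proof}

For the differential equation we obtain the following result.

\begin{theorem}\label{lowerode}
Let $L>0$, $\alpha>0$ and $0<q\le1$, and let $\sigma_\theta$ be given by \eqref{crit} with $p=0$. In (a)--(c), $x$ is a suitable bounded solution of \eqref{ode} that starts from rest.
\begin{itemize}
\item[(a)] If $q<1$, or if $q=1$ and $\alpha>1$, there is $g\in\F_{1/(1+q),L}(\R^3)$ for which the set of cluster points of $x$ is a circle.
\item[(b)] If $q<1$ and $\theta\in(\frac12,1)$, there are $m$ and $g\in\F_{\theta,L}(\R^m)$ for which $g(x(t))\asymp t^{-\frac{1-q}{2\theta-1}}$ for large $t$. If $\theta<\frac1{1+q}$, one can take $m=3$, and the limit $\ol x$ satisfies $\|x(t)-\ol x\|\asymp t^{-\sigma_\theta}$ for large $t$.
\item[(c)] If $q=1$ and $\e>0$, there are $m$ and $g\in\F_{1/2,L}(\R^m)$ for which $x$ diverges and $g(x(t))\ge t^{-\e}$ for large $t$.
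\item[(d)] If $q=1$, $\alpha>1$ and $\theta\in[\frac12,1)$, there is $g\in\F_{\theta,L}(\R^2)$, of class $C^j$ for every integer $j<\frac1{1-\theta}$, such that some bounded solution on $[1,+\infty)$ has the unit circle as its set of cluster points.
\end{itemize}
\end{theorem}

\begin{proof}
For (a)--(c) we repeat the proof of Theorem \ref{lower} in case (C), with $p=\nu=0$. In (c) we choose $0<k<\min(1,\alpha,\e/2)$. The upper bounds in (b) come from Remark \ref{cont}.

For (d) we apply Theorem \ref{main} with $k=1$ and $\nu=2\theta-1$, so that $\mu=\frac2{1-\nu}=\frac1{1-\theta}$, and we continue the tail of $X$ backwards as a solution. Let $j<\mu$. Then $g_0$ is of class $C^j$. By \eqref{hder}, the derivatives of $g-g_0$ of order $i\le j$ are $O(t^{i(1-\nu)-2})$, so they tend to zero at the unit sphere. Hence $g$ is of class $C^j$.
\end{proof}

\begin{remark}
By Remark \ref{cont} and Theorem \ref{lowerode}, for $0<q\le1$ and $\theta\in[\frac12,1)$, bounded solutions of \eqref{ode} converge for all functions with Lipschitz gradient and {\L}ojasiewicz exponent $\theta$ if and only if $q<\frac{1-\theta}\theta$. The size of $\alpha$ plays no role, in contrast with the convex case, where $\alpha\ge3$ suffices for $q=1$.
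\end{remark}

\section{Conclusions}

For the parameters \eqref{par}, the condition $s_n<2(1-\beta_n)/L$ does not suffice to carry the convergence theorem of \cite{L} over to inertial coefficients that tend to $1$. The steps must satisfy the stronger condition $s_n=O((1-\beta_n)^2)$. Thus, of the two scalings considered in \cite{L}, only $\beta=1-\gamma\sqrt s$ is compatible with the KL hypothesis alone. Between the two scalings, convergence is guaranteed exactly for {\L}ojasiewicz exponents below $\theta^*$, and the worst-case rates of Theorem \ref{lower}(b) are slower than those for $\beta<1$. For the equation of Su, Boyd and Cand\`es, even the global Polyak-{\L}ojasiewicz inequality gives neither convergence of the trajectories nor the rate $O(1/t^2)$, whatever the value of $\alpha$.

Our functions oscillate on infinitely many scales, and we claim no lower bounds for analytic or semi-algebraic objectives. The examples also use particular starting points. It would be interesting to know whether divergence can occur for an open set of starting points, and how slowly the values in Theorem \ref{lowerode}(c) can decay in a fixed dimension.

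\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16, 531--547, 2005.

\bibitem{AB} H. Attouch, J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program. 116, 5--16, 2009.

\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, \emph{Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity}, Math. Program. 168, 123--175, 2018.

\bibitem{BP} J. Bolte, E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, Math. Program. 195, 553--603, 2022.

\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program. 146, 459--494, 2014.

\bibitem{BCL} R.I. Bo\c t, E.R. Csetnek, S.C. L\'aszl\'o, \emph{A second-order dynamical approach with variable damping to nonconvex smooth minimization}, Appl. Anal. 99, 361--378, 2020.

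\bibitem{CEG} A. Cabot, H. Engler, S. Gadat, \emph{On the long time behavior of second order differential equations with asymptotically small dissipation}, Trans. Amer. Math. Soc. 361, 5983--6017, 2009.

\bibitem{HJ1} A. Haraux, M.A. Jendoubi, \emph{Convergence of solutions of second-order gradient-like systems with analytic nonlinearities}, J. Differential Equations 144, 313--320, 1998.

\bibitem{HJ2} A. Haraux, M.A. Jendoubi, \emph{Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term}, Evol. Equ. Control Theory 2, 461--470, 2013.

\bibitem{JR} U. Jang, E.K. Ryu, \emph{Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv:2510.23513.

\bibitem{L} S.C. L\'aszl\'o, \emph{Convergence rates for an inertial algorithm of gradient type associated to a smooth nonconvex minimization}, arXiv preprint, July 2018; revised version in Math. Program. 190, 285--329, 2021.

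\bibitem{MKT} S. Masiha, N. Kiyavash, P. Thiran, \emph{Sharp first-order lower bounds under $\alpha$-Polyak-{\L}ojasiewicz conditions}, arXiv:2606.28278.

\bibitem{M1} P. Morteza, \emph{The sharp damping threshold for point convergence of Nesterov flow}, arXiv:2612.10225.

\bibitem{M2} P. Morteza, \emph{Nonconvergent Nesterov trajectories for smooth convex objectives}, arXiv:2612.36924.

\bibitem{N} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Dokl. Akad. Nauk SSSR 269, 543--547, 1983.

\bibitem{SBC} W. Su, S. Boyd, E.J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res. 17(153), 1--43, 2016.

\bibitem{WCP} B. Wen, X. Chen, T.K. Pong, \emph{Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems}, SIAM J. Optim. 27, 124--145, 2017.

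\bibitem{YFL} P. Yue, C. Fang, Z. Lin, \emph{On the lower bound of minimizing Polyak-{\L}ojasiewicz functions}, Proceedings of the 36th Conference on Learning Theory, 2023.

\end{thebibliography}

\end{document}
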